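# Order barriers for Metropolized schemes with Gaussian proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Brownian dynamics in a smooth, non-constant periodic potential can be discretized by a Gaussian proposal followed by an acceptance test. The mean and covariance of the proposal may be any $O(\Delta t^2)$ perturbations, with bounded derivatives, of those of the Euler–Maruyama scheme. The weak error is averaged over the equilibrium measure. In dimension at least two, the optimal order is $2$ without a test, $5/2$ with the Metropolis rule, and $3$ with the Barker rule. In dimension one, the optimal Metropolis order is $7/2$, provided the third derivative of the potential has only simple zeros. The optimal Metropolis and Barker schemes that we construct give transport coefficients to these same orders. Every Metropolis scheme in this class which improves on first order has a rejection rate of at least $c\,\Delta t^{3/2}$.

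---

Transport coefficients of molecular systems are usually estimated from long trajectories of a discretized dynamics. A Metropolis test stabilizes these trajectories and removes the bias on static averages, but a bias remains on dynamical quantities. For Brownian dynamics discretized by the Smart MC (or MALA) algorithm [12, 13], Fathi, Homman and Stoltz [8] proved that this bias is of order $\Delta t$, while the rejection rate is of order $\Delta t^{3/2}$. They suggested raising the weak order by modifying the proposal, and singled out a lower rejection rate as a key step.

Subsequent work reached these two goals with different schemes. Fathi and Stoltz [9], and Durmus, Roberts, Vilmart and Zygalakis [7], found Gaussian proposals with a rejection rate of order $\Delta t^{5/2}$. It is observed in [9] that the weak order of this scheme is still one. Certain non-Gaussian proposals give order $3/2$ with the Metropolis rule [3, 9], and order $2$ for transport coefficients with the Barker rule [9]. Apart from exact simulation of the diffusion [2], these are the best published orders we know of for such schemes.

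We ask here what the highest attainable order is when the mean and covariance of a Gaussian proposal are chosen freely, subject to the bounds (2) below. The answer has two parts:

- Improving on first order forces a Metropolis rejection rate of order $\Delta t^{3/2}$. The two goals of [8] are therefore incompatible in this class.
- Rejections allow orders which no unadjusted scheme of the class can reach. In dimension at least two, the optimal order rises from $2$ to $5/2$ with the Metropolis rule, and to $3$ with the Barker rule.

Orders are understood in the averaged sense (3), for smooth non-constant periodic potentials. The optimal Barker scheme is explicit. The optimal Metropolis schemes have explicit leading terms, and their last corrections come from a fixed point argument.

Section 1 describes the schemes and defines their order. Section 2 states the barriers, their attainability, and the consequences for transport coefficients. Section 3 illustrates the results, and Section 4 lists some remaining questions. All proofs are in Section 5.

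## 1. Description of the schemes

### 1.1. Brownian dynamics and self-diffusion

Let $\mathcal M=(\mathbb R/\mathbb Z)^d$, where $d$ is the total number of coordinates. Throughout, $V:\mathcal M\to\mathbb R$ is smooth and **not constant**, and includes the inverse temperature. The dynamics
$$dq_t=-\nabla V(q_t)\,dt+\sqrt2\,dW_t$$
has generator $\mathcal L=-\nabla V\cdot\nabla+\Delta$ and is reversible for $\mu(dq)=Z^{-1}e^{-V(q)}dq$.

Let $Q_t\in\mathbb R^d$ be the unwrapped trajectory, started from $\mu$. The diffusion tensor is $\mathscr D=\lim_{t\to\infty}t^{-1}\mathbb E[(Q_t-Q_0)^{\otimes2}]$. For $F\in\mathbb R^d$, let $u_F$ solve $\mathcal Lu_F=0$ with $u_F-F\cdot q$ periodic. Then [8, Section 5.1]
$$F^T\mathscr DF=2\int_{\mathcal M}|\nabla u_F|^2\,d\mu .$$

### 1.2. Gaussian proposals and acceptance rules

Let $G$ denote a standard Gaussian vector. A proposal is *admissible* if it has the form
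$$\widetilde q=q-\Delta t\,\nabla V(q)+\Delta t^2a_{\Delta t}(q)+\sqrt{2\Delta t}\,\big(\mathrm{Id}+\Delta t\,S_{\Delta t}(q)\big)^{1/2}G,\tag{1}$$
where the periodic vector field $a_{\Delta t}$ and the periodic symmetric matrix field $S_{\Delta t}$ satisfy
$$\limsup_{\Delta t\to0}\big(\|a_{\Delta t}\|_{C^1}+\|S_{\Delta t}\|_{C^2}\big)<\infty.\tag{2}$$
Their dependence on $V$ and $\Delta t$ is otherwise arbitrary. Smart MC corresponds to $a=0$ and $S=0$.

Let $T(q,\widetilde q)$ be the density of (1) on $\mathbb R^d$, and set
$$\alpha=\log\frac{e^{-V(q)}T(q,\widetilde q)}{e^{-V(\widetilde q)}T(\widetilde q,q)}.$$
We consider three acceptance rules.

| Rule | Acceptance probability | $\theta$ |
|---|---|---|
| Unadjusted | $1$ | $1$ |
| Metropolis | $\min(1,e^{-\alpha})$ | $1$ |
| Barker [1] | $(1+e^{\alpha})^{-1}$ | $1/2$ |

The number $\theta$ is the limiting acceptance rate, and one step represents a physical time $\theta\Delta t$. We write $q^n$ for the chain started from $\mu$, $Q^n$ for its unwrapped version, and $P_{\Delta t}$ for its evolution operator. The probability of rejecting the first move is $\mathrm{Rej}_{\Delta t}$. For the Metropolis and Barker rules, the Einstein formula computes
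$$\mathscr D_{\Delta t}=\lim_{n\to\infty}\frac{\mathbb E[(Q^n-Q^0)^{\otimes2}]}{n\,\theta\Delta t}.$$

### 1.3. Weak order

For smooth periodic $\varphi,\psi$, define
$$\mathrm{Err}_{\Delta t}(\varphi,\psi)=\int_{\mathcal M}\varphi\left(\frac{P_{\Delta t}-\mathrm{Id}}{\theta\Delta t}-\frac{e^{\Delta t\mathcal L}-\mathrm{Id}}{\Delta t}\right)\psi\,d\mu .\tag{3}$$
A scheme *has order $r$* if this quantity is $O(\Delta t^r)$ for all $\varphi,\psi$. It *exceeds order $r$* if the quantity is $o(\Delta t^r)$ for all $\varphi,\psi$.

The pointwise expansion of $P_{\Delta t}$ sought in [8, Section 4] implies order $3/2$ in this sense. Our barriers therefore apply to pointwise weak orders as well. Attainability is claimed only in the sense (3).

## 2. A priori bounds on the order

### 2.1. A lower bound on the rejection rate

The exact transition kernel is slightly skewed, and a Gaussian proposal is not. An accurate scheme has to produce this skewness by rejecting moves. We write $A[p^j]$ for a tensor $A$ applied to $j$ copies of $p$.

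**Theorem 1.** *If an admissible proposal with the Metropolis rule exceeds order $1$, then*
$$\liminf_{\Delta t\to0}\frac{\mathrm{Rej}_{\Delta t}}{\Delta t^{3/2}}\geq\frac{\sqrt2}{6}\int_{\mathcal M}\min_{v\in\mathbb R^d}\mathbb E\,\big|\nabla^3V(q)[G^3]-v\cdot G\big|\,\mu(dq)>0 .$$

### 2.2. Order barriers

Rejections also distort the even moments of the displacement. The second moment can be repaired by enlarging the covariance of the proposal. The next inequality provides a combination of moments which cannot be repaired.

**Lemma 1.** *Let $\Pi_1(p)=p^6-12p^4+27p^2$, and $\Pi_d(p)=2(d+2)|p|^2-|p|^4$ for $d\geq2$. Then $\mathbb E[(G\otimes G-\mathrm{Id})\,\Pi_d(G)]=0$. Moreover, there is $c_d>0$ such that every odd polynomial $\xi$ of degree at most three on $\mathbb R^d$ satisfies*
$$\mathbb E\big[|\xi(G)|\,\Pi_d(G)\big]\geq c_d\,\mathbb E|\xi(G)|.$$

Dimension one is special because $\mathbb E[|G|^3(6G^2-G^4)]=0$, so that the obstruction moves from the fourth moment to the sixth.

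**Theorem 2.** *Consider any admissible proposal.*

1. *The unadjusted scheme does not exceed order $2$.*
2. *The Metropolis scheme does not exceed order $5/2$ if $d\geq2$, nor order $7/2$ if $d=1$. If $S_{\Delta t}=S_0+o(\Delta t^{1/2})$ uniformly, it does not exceed order $3/2$.*
3. *The Barker scheme does not exceed order $3$ if $d\geq2$, or if $d=1$ and $\int V''''\,d\mu\neq0$.*

In particular, a covariance with an expansion in integer powers of $\Delta t$ cannot take the Metropolis scheme beyond order $3/2$.

### 2.3. Schemes which attain the barriers

Consider the admissible proposal
$$\begin{aligned}\widetilde q&=q-\Delta t\,H^{-1}\nabla\Big(V+\tfrac{\Delta t}{4}|\nabla V|^2+\tfrac{\Delta t}{2}\Delta V\Big)+\sqrt{2\Delta t}\,H^{-1/2}G,\\ H&=\mathrm{Id}+\Delta t\,\nabla^2V+\Delta t^2\,\nabla^2\Big(\tfrac16|\nabla V|^2-\tfrac13\Delta V\Big),\end{aligned}\tag{4}$$
where all functions are evaluated at $q$.

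**Theorem 3.**

1. *The proposal (4) has order $2$ when unadjusted, and order $3$ with the Barker rule.*
2. *In every dimension, some admissible proposal has order $5/2$ with the Metropolis rule.*
3. *If $d=1$ and $V'''$ has only simple zeros, some admissible proposal has order $7/2$ with the Metropolis rule.*

### 2.4. Error estimates for transport coefficients

For smooth $\varphi,\psi$ with zero $\mu$-average, consider the Green–Kubo estimate
$$\mathrm{GK}_{\Delta t}(\varphi,\psi)=\theta\Delta t\sum_{n\geq0}\mathbb E\big[\psi(q^n)\varphi(q^0)\big]-\frac{\Delta t}{2}\int\varphi\psi\,d\mu-\frac{\Delta t^2}{12}\int\nabla\varphi\cdot\nabla\psi\,d\mu .$$
The last two terms are the Euler–Maclaurin corrections to the sum. They are static averages, which the adjusted chains sample without bias.

**Theorem 4.** *For the Barker scheme and the two Metropolis schemes constructed in Theorem 3, with $r=3$, $5/2$ and $7/2$ respectively,*
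$$\mathscr D_{\Delta t}=\mathscr D+O(\Delta t^r),\qquad \mathrm{GK}_{\Delta t}(\varphi,\psi)=\int_0^\infty\mathbb E\big[\psi(q_t)\varphi(q_0)\big]dt+O(\Delta t^r).$$
*Conversely, let $d\geq2$. No admissible Metropolis scheme with $S_{\Delta t}=S_0+O(\Delta t^{1/2})$ uniformly has a Green–Kubo error $o(\Delta t^{5/2})$ for all $\varphi,\psi$.*

The constants in these estimates depend on $V$, $d$ and the observables.

## 3. Illustration

### 3.1. The bias of first order schemes

The proof of Theorem 4 shows that every admissible Metropolis scheme satisfies
$$F^T\mathscr D_{\Delta t}F=F^T\mathscr DF+2\Delta t\int(S_{\Delta t}+\nabla^2V)[\nabla u_F,\nabla u_F]\,d\mu+O(\Delta t^{3/2}).\tag{5}$$
Differentiating $\mathcal Lu_F=0$ and integrating against $\nabla u_F$ gives
$$\int\nabla^2V[\nabla u_F,\nabla u_F]\,d\mu=-\int|\nabla^2u_F|^2d\mu.$$
The first order bias of Smart MC is therefore nonpositive. The low-rejection proposal of [9] has $S_{\Delta t}=-\nabla^2V/3+O(\Delta t)$, so it removes exactly one third of this bias.

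### 3.2. A one-dimensional example

Take $V(q)=\cos(2\pi q)$, as in [8]. Then $u_1'=e^V/I_0(1)$, where $I_0,I_1$ denote modified Bessel functions, and $\mathscr D/2=I_0(1)^{-2}\approx0.624$. By (5), the slope of $\mathscr D_{\Delta t}/2$ at $\Delta t=0$ is $-4\pi^2I_1(1)/I_0(1)^3\approx-10.99$ for Smart MC. It is about $-7.33$ for the low-rejection proposal.

This potential satisfies both one-dimensional hypotheses of Section 2. The optimal orders are thus $3$ for the Barker rule and $7/2$ for the Metropolis rule. The optimal Metropolis proposal of Section 5.5 has
$$\begin{aligned}\text{mean displacement}\quad&-\Delta t\,V'+\tfrac12\Delta t^2\,(V'V''+V''')+O(\Delta t^{5/2}),\\ \text{variance}\quad&2\Delta t\Big(1-\Delta t\,V''+\tfrac{8}{3\sqrt\pi}\Delta t^{3/2}|V'''|+O(\Delta t^{7/4})\Big).\end{aligned}$$
The exact mean displacement has $-V'''$ in place of $+V'''$. This proposal therefore has only order one when unadjusted, and the Metropolis test raises its order to $7/2$.

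The term in $|V'''|$ makes up for the time lost in rejections. It is a position-dependent version of the time rescaling of Heyes and Brańka [10].

## 4. Possible extensions

The proposal (4) needs four derivatives of $V$ and a matrix factorization. The last corrections in the optimal Metropolis proposals depend nonlocally on $V$. We have not examined computational cost, and local versions of the latter proposals remain to be found.

No barrier is claimed for a single transport coefficient. By (5), adding a suitable multiple of the identity to $S_{\Delta t}$ cancels the first order bias of $\mathrm{Tr}\,\mathscr D_{\Delta t}$, although this multiple depends on the unknown functions $u_F$. A barrier for the self-diffusion alone would have to restrict how the proposal depends on $V$.

Some restriction on the proposals is necessary, since the exact transition kernel is never rejected and has no error. We have not treated non-Gaussian families, or acceptance rules which depend on $\Delta t$.

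## 5. Proof of the results

We set $\varepsilon=\sqrt{2\Delta t}$, always assumed small, and write a move as $q\to q+\varepsilon p$. The standard Gaussian density is $\gamma(p)$, and $\delta u=u(q+\varepsilon p)-u(q)$. Inside an expectation, functions of $p$ are evaluated at $p=G$.

A function is $O_*(\varepsilon^k)$ if it is bounded by $C\varepsilon^k(1+|p|)^Ce^{C\varepsilon|p|^2}$, uniformly in $q$. A tensor field $g$ is *weakly* $O(\varepsilon^k)$ if there are $C,N$ such that $|\int f\cdot g\,d\mu|\leq C\varepsilon^k\|f\|_{C^N}$ for all smooth $f$.

### 5.1. Expansion of the transition kernels

Let $\Phi=\frac14|\nabla V|^2-\frac12\Delta V$, so that $e^{-V/2}\mathcal Le^{V/2}=\Delta-\Phi$. By the Feynman–Kac formula, used as in [5], the exact move over a time $\Delta t$ has density $\gamma(p)e^{U(q,p)}$, where
$$U=-\frac12\,\delta V+\log\mathbb E_\omega\exp\left(-\frac{\varepsilon^2}{2}\int_0^1\Phi(q+s\varepsilon p+\varepsilon\omega_s)\,ds\right)$$
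and $\omega$ is a standard Brownian bridge. The function $U$ is smooth in $\varepsilon$, with derivatives polynomially bounded in $p$. It is invariant under $(\varepsilon,p)\mapsto(-\varepsilon,-p)$. Up to a term of order $\varepsilon^2$ independent of $p$, Taylor's formula gives
$$U=U_0-\frac{\varepsilon^3}{12}\nabla^3V[p^3]-\frac{\varepsilon^4}{48}\nabla^4V[p^4]+O_*(\varepsilon^5),$$
where
$$U_0=-\frac\varepsilon2\nabla V\cdot p-\frac{\varepsilon^2}{4}\nabla^2V[p^2]-\frac{\varepsilon^3}{4}\nabla\Phi\cdot p-\frac{\varepsilon^4}{12}\nabla^2\Phi[p^2].$$

Inverting the covariance in (1) shows that the admissible proposals are exactly those with density $\gamma e^\Gamma$, where
$$\Gamma=U_0+\varepsilon^3b(q)\cdot p+\varepsilon^2B(q)[p^2]-n(q).$$
Here $b$ and the symmetric matrix $B$ depend on $\varepsilon$ and are bounded in $C^1$ and $C^2$ respectively. The normalization $n$ is $O(\varepsilon^2)$, and
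$$B=\tfrac14(S_{\Delta t}+\nabla^2V)+O(\varepsilon^2).\tag{6}$$
The proposal (4) corresponds to $B=0$ and $b=-\frac14\nabla\Delta V$.

Let $\iota(q,p)=(q+\varepsilon p,-p)$ reverse a move, and set $R=\Gamma-U$ and $R^*=R\circ\iota$. By reversibility of the diffusion, $\iota$ preserves the measure $\mu(dq)\,\gamma e^Udp$. Hence
$$\alpha=R-R^*.$$
We also have $|U|+|R|+|R^*|\leq C\varepsilon(1+|p|^2)$.

Define the following polynomials in $p$:
$$\mathring B=B[p^2]-\mathrm{Tr}\,B,\qquad\zeta=\tfrac1{12}\nabla^3V[p^3]+b\cdot p,\qquad\xi=2\zeta-(p\cdot\nabla_q)\mathring B,$$
$$y=\tfrac1{48}\nabla^4V[p^4]-\tfrac12(\nabla V\cdot p)\,\zeta .$$
The polynomial $\xi$ is odd and of degree at most three. The mean of $y$ is
$$\bar y=\tfrac1{16}\Delta^2V-\tfrac12\nabla V\cdot\big(b+\tfrac14\nabla\Delta V\big).$$

Let $\kappa(q,p)$ be the density of accepted moves, divided by $\theta$. The error density and its moments are
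$$E=\kappa-\gamma e^U,\qquad m_j(q)=\int E\,p^{\otimes j}dp,\qquad m_\Pi(q)=\int E\,\Pi(p)\,dp .$$

**Lemma 2.** *With constants depending only on $V$ and on a bound for $\|b\|_{C^1}+\|B\|_{C^2}$,*
$$e^\Gamma-e^U=\varepsilon^2\mathring B+\varepsilon^3\big(\zeta-\tfrac12(\nabla V\cdot p)\mathring B\big)+\varepsilon^4(y-\bar y)+O_*(\varepsilon^4\|B\|_\infty+\varepsilon^5),\tag{7}$$
$$\alpha=\varepsilon^3\xi+O_*(\varepsilon^4).\tag{8}$$
*For all three rules, $E=\gamma\,(\varepsilon^2\mathring B+O_*(\varepsilon^3))$.*

*Fix an even polynomial $\Pi$. For the Metropolis rule,*
$$m_\Pi=\varepsilon^2\,\mathbb E[\mathring B\,\Pi]-\frac{\varepsilon^3}{2}\mathbb E[|\xi|\,\Pi]+O(\varepsilon^4),\qquad\mathrm{Rej}_{\Delta t}=\frac{\varepsilon^3}{2}\int\mathbb E|\xi|\,d\mu+O(\varepsilon^4).\tag{9}$$
*For the Barker rule, up to a term which is weakly $O(\varepsilon^4\|B\|_\infty+\varepsilon^5)$,*
$$m_\Pi=\varepsilon^2\,\mathbb E[\mathring B\,\Pi]-\varepsilon^4\,\mathbb E[z\,\Pi],\qquad z=\tfrac1{48}\nabla^4V[p^4]+\tfrac12\nabla b\,[p^2]+\bar y.\tag{10}$$

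*Proof.* For some $\nu(q)=O(\varepsilon^2)$,
$$R=\varepsilon^2\mathring B+\varepsilon^3\zeta+\tfrac{\varepsilon^4}{48}\nabla^4V[p^4]-\nu+O_*(\varepsilon^5),\qquad e^U=1-\tfrac\varepsilon2\nabla V\cdot p+O_*(\varepsilon^2).$$
Both kernels have mass one, so $\mathbb E[e^U(e^R-1)]=0$. Since $\mathring B$ and all odd polynomials have mean zero, this gives $\nu=O(\varepsilon^4)$. Expanding once more yields (7) with $\nu$ in place of $\varepsilon^4\bar y$, and taking the mean identifies $\nu$ up to the stated remainder. Next, $R=\varepsilon^2\mathring B+\varepsilon^3\zeta+O_*(\varepsilon^4)$, and evaluating this at $\iota(q,p)$ gives (8). The expansion of $E$ follows from (7) and (8).

For the Metropolis rule,
$$\kappa=\gamma e^\Gamma\big(1-\varepsilon^3\xi_++O_*(\varepsilon^4)\big).\tag{11}$$
The even part of $\xi_+$ is $|\xi|/2$, which gives (9).

For the Barker rule,
$$\kappa=\gamma e^U\,\frac{e^R+e^{R^*}}{2\cosh^2(\alpha/2)}.$$
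Using (8) and the change of variables $\iota$, we obtain for smooth $f$
$$\int f\,m_\Pi\,d\mu=\int\mathbb E\left[(e^\Gamma-e^U)\,\Pi\,\frac{f(q)+f(q+\varepsilon G)}{2}\right]\mu(dq)+O(\varepsilon^6).\tag{12}$$
Insert (7) and expand $f$. The terms of order $\varepsilon^3$ are odd in $p$ and vanish. Up to $O(\|B\|_\infty)$, the coefficient of $\varepsilon^4$ is
$$\int\mathbb E\Big[\Big(f\,(y-\bar y)+\tfrac12(\nabla f\cdot G)\,\zeta\Big)\Pi\Big]d\mu.$$
The integration by parts $\int\zeta\,p\cdot(\nabla f-f\nabla V)\,d\mu=-\int f\,(p\cdot\nabla_q)\zeta\,d\mu$ turns this into $-\int f\,\mathbb E[z\Pi]\,d\mu$. ∎

For the Metropolis and Barker rules, and for functions of the form "linear plus periodic", define
$$\mathcal E(u,v)=\frac1{\varepsilon^2}\iint\delta u\,\delta v\,\kappa\,dp\,d\mu .$$
Define $\mathcal E^{\rm ex}$ and $\mathcal E^{\rm err}$ in the same way, with $\gamma e^U$ and $E$ in place of $\kappa$. The three underlying measures are invariant under $\iota$. In particular, $\mathrm{Err}_{\Delta t}=-\mathcal E^{\rm err}$ on periodic functions.

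The next lemma is an averaged form of the usual moment conditions [11]. Detailed balance makes the conditions on odd moments redundant, an idea used at lowest order in [3].

**Lemma 3.** *Let $r>0$ be such that $J=2r+2$ is an integer.*

1. *If the scheme exceeds order $r$, then $\int e^{il\cdot q}\,m_j\,d\mu=o(\varepsilon^{J-j})$ for all $l\in2\pi\mathbb Z^d$ and $1\leq j\leq J$.*
2. *For the Metropolis or Barker rule, suppose that $m_j$ is weakly $O(\varepsilon^{J-j})$ for all even $j$ with $2\leq j<J$. Then $\mathcal E^{\rm err}(u,v)=O(\Delta t^r)$, uniformly for $\nabla u,\nabla v$ in bounded subsets of $C^\infty(\mathcal M)$. In particular, the scheme has order $r$.*

*Proof.* For $k\in2\pi\mathbb Z^d$,
$$\Delta t\,\mathrm{Err}_{\Delta t}\big(e^{i(l-k)\cdot q},e^{ik\cdot q}\big)=\sum_{j=1}^J\frac{(i\varepsilon)^j}{j!}\int e^{il\cdot q}\,m_j[k^j]\,d\mu+O(\varepsilon^{J+1}).$$
The coefficients of a polynomial of degree at most $J$ are fixed linear combinations of its values at finitely many lattice points. This proves the first statement.

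For the second, expand $\delta u\,\delta v$ about the midpoint $q+\varepsilon p/2$. Only even powers of $\varepsilon p$ occur. The value of a smooth function at the midpoint is the average of its endpoint values, up to further even powers. Substituting recursively gives
$$\delta u\,\delta v=\sum_{2\leq j<J,\ j\text{ even}}\varepsilon^j\,\frac{f_j(q)+f_j(q+\varepsilon p)}{2}[p^j]+O_*(\varepsilon^J),$$
where the tensor fields $f_j$ are periodic and bounded in $C^\infty$. By invariance under $\iota$,
$$\mathcal E^{\rm err}(u,v)=\sum_j\varepsilon^{j-2}\int f_j\cdot m_j\,d\mu+O(\varepsilon^{J-2})=O(\varepsilon^{2r}).\qquad∎$$

### 5.2. Proof of Theorem 1

For each of the three rules, Lemma 2 gives $m_2=2\varepsilon^2B+O(\varepsilon^3)$. If the scheme exceeds order $1$, Lemma 3 shows that all Fourier coefficients of $Be^{-V}$ tend to zero. Since $B$ is bounded in $C^2$, the Arzelà–Ascoli theorem implies
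$$\|B\|_{C^1}\longrightarrow0.\tag{13}$$
The coefficients of $\xi-\frac16\nabla^3V[p^3]-2b\cdot p$ then tend to zero uniformly. The lower bound follows from (9), since $\varepsilon^3/2=\sqrt2\,\Delta t^{3/2}$. It is positive because a periodic function with $\nabla^3V\equiv0$ is constant. ∎

### 5.3. Proof of Lemma 1

By isotropy, the first assertion reduces to $\mathbb E[(|G|^2-d)\Pi_d]=0$. The left side equals $\mathbb E[G\cdot\nabla\Pi_d]$. This is $4d(d+2)-4d(d+2)=0$ for $d\geq2$, and $90-144+54=0$ for $d=1$.

For the inequality, by homogeneity and compactness it suffices to show that $\mathbb E[|\xi|\Pi_d]>0$ when $\xi\neq0$. On each ray from the origin, $|\xi(p)|=|p|\,\big|A_1|p|^2+A_0\big|$ for some constants $A_0,A_1$. Let $s$ have the chi-squared law with $n=d+3$ degrees of freedom. In polar coordinates, it is enough to prove that
$$\mathbb E[g(s)]>0\qquad\text{and}\qquad f(t):=\mathbb E\big[g(s)\,|s-t|\big]>0\quad\text{for all }t\in\mathbb R,$$
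where $g(s)=2n-2-s$ for $d\geq2$, and $g(s)=(s-3)(s-9)$ for $d=1$.

**The case $d\geq2$.** Here $\mathbb E[g(s)]=n-2>0$, so $f$ tends to $+\infty$ at both ends of the line. Let $\rho$ and $\Psi$ be the density and the distribution function of $s$. The identities $(2s\rho)'=(n-s)\rho$ and $(2s^2\rho)'=s(n+2-s)\rho$ give
$$I(t):=\mathbb E[g(s)\mathbf 1_{s<t}]=(n-2)\Psi(t)+2t\rho(t),$$
$$\mathbb E[s\,g(s)\mathbf 1_{s<t}]=(n-4)\big(n\Psi(t)-2t\rho(t)\big)+2t^2\rho(t).$$

We have $f'=2I-(n-2)$. The function $I$ increases from $0$ on $[0,2n-2]$ and then decreases to $n-2$. Hence $f$ has a unique minimizer $t_*>0$, and $I(t)>(n-2)/2$ exactly when $t>t_*$. Substituting $\Psi(t_*)=\frac12-2t_*\rho(t_*)/(n-2)$ in the formulas above yields
$$f(t_*)=4t_*\rho(t_*)\,(t_n-t_*),\qquad t_n=\frac{(n-4)(2n-2)}{n-2}.$$
It remains to check that $t_*<t_n$.

- If $n\geq7$, then $t_n\geq n$. Since $\Psi(t_*)<1/2$ and the median of a chi-squared law is smaller than its mean [4], we have $t_*<n$.
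- If $n=6$, then $t_n=5$ and $I(5)=4-\frac{87}{8}e^{-5/2}>2$.
- If $n=5$, then $t_n=8/3$. Three integrations by parts give $\Psi(t)\geq2\rho(t)\,(t/5+t^2/35+t^3/315)$. At $t=8/3$, the bracket exceeds $0.79$ and $\rho(t)=t^{3/2}e^{-t/2}/(3\sqrt{2\pi})>0.15$. Thus $I(8/3)>0.15\,(6\cdot0.79+16/3)>3/2$.

**The case $d=1$.** Now $s$ has density $se^{-s/2}/4$, and $\mathbb E[g(s)]=3$. Direct integration gives $f(t)=12-3t$ for $t\leq0$, and
$$f(t)=3t-12+e^{-t/2}(2t^3+6t+24)\qquad\text{for }t\geq0.$$
The last term is at least $36/e>12$ on $[0,2]$, and at least $52/e^2>6$ on $[2,4]$. For $t\geq4$ we have $3t-12\geq0$. Hence $f>0$ everywhere. ∎

### 5.4. Proof of Theorem 2

In each case we suppose that the scheme exceeds the stated order. It then exceeds order $1$, so (13) holds.

**Unadjusted scheme.** Take $\Pi=(k\cdot p)^3-3|k|^2k\cdot p$ with $k\in\mathbb R^d$. By (7) and (13),
$$m_\Pi=\tfrac12\varepsilon^3\,\nabla^3V[k^3]+o(\varepsilon^3).$$
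Lemma 3 with $J=6$ forces $\nabla^3V\equiv0$, a contradiction.

**Metropolis rule.** Apply Lemma 3 with $l=0$, taking $J=7$ if $d\geq2$ and $J=9$ if $d=1$. Since $\Pi_d$ has degree $J-3$ and no constant term, $\int m_{\Pi_d}\,d\mu=o(\varepsilon^3)$. On the other hand, (9) and Lemma 1 give
$$\int m_{\Pi_d}\,d\mu\leq-c_d\,\mathrm{Rej}_{\Delta t}+O(\varepsilon^4).$$
This contradicts Theorem 1.

Suppose next that $S_{\Delta t}=S_0+o(\Delta t^{1/2})$ and that the scheme exceeds order $3/2$. By (6) and (13), $B=o(\varepsilon)$. Therefore
$$\mathrm{Tr}\,m_2=-\tfrac12\varepsilon^3\,\mathbb E\big[|\xi|\,|G|^2\big]+o(\varepsilon^3).$$
All norms on cubic polynomials are equivalent, so Theorem 1 gives $\int\mathrm{Tr}\,m_2\,d\mu\leq-c\,\varepsilon^3$. This contradicts Lemma 3 with $J=5$.

**Barker rule.** Let $d\geq2$, and take $k\in\mathbb C^d$ with $k\cdot k=0$. For $\Pi=(k\cdot p)^4$, Gaussian integration by parts gives $\mathbb E[g\,\Pi]=\mathbb E[(k\cdot\nabla_p)^4g]$ for every polynomial $g$. By (10) and (13),
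$$\int f\,m_\Pi\,d\mu=-\frac{\varepsilon^4}{2}\int f\,\nabla^4V[k^4]\,d\mu+o(\varepsilon^4).$$
Lemma 3 with $J=8$ implies $\nabla^4V[k^4]\equiv0$. Thus $(l\cdot k)^4\,\widehat V(l)=0$ for every frequency $l$. For $l\neq0$, choose $k=l+il'$ with $l'\perp l$ and $|l'|=|l|$. This gives $\widehat V(l)=0$, so $V$ is constant, a contradiction.

For $d=1$, take $\Pi=p^4-6p^2$, so that $\mathbb E[g\,\Pi]=\mathbb E[\partial_p^4g]-3\,\mathbb E[g]$. With $v=b+V'''/4$, we have $\mathbb E[z]=\frac12(v'-V'v)$, whose $\mu$-average is zero. Hence
$$\int m_\Pi\,d\mu=-\frac{\varepsilon^4}{2}\int V''''\,d\mu+o(\varepsilon^4),$$
which again contradicts Lemma 3. ∎

### 5.5. Proof of Theorem 3

**The proposal (4).** Here $B=0$ and $b=-\frac14\nabla\Delta V$, so
$$\zeta=\tfrac1{12}\big(\nabla^3V[p^3]-3\nabla\Delta V\cdot p\big),\qquad z=\tfrac1{48}\big(\nabla^4V[p^4]-6\nabla^2\Delta V[p^2]+3\Delta^2V\big).$$
These are Hermite polynomials, each orthogonal under $\gamma$ to all polynomials of lower degree. Since $y$ is even, (7) gives $\mathbb E[(e^\Gamma-e^U)\,\delta\psi]=O(\varepsilon^6)$ for smooth $\psi$. The unadjusted scheme therefore has order $2$.

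For the Barker rule, (10) shows that $m_2$ is weakly $O(\varepsilon^5)$, and that $m_4$ and $m_6$ are weakly $O(\varepsilon^4)$. Both $\Gamma$ and $U$ are invariant under $(\varepsilon,p)\mapsto(-\varepsilon,-p)$. The integral on the right of (12) is thus a smooth even function of $\varepsilon$, whose sixth derivative is bounded by $C\|f\|_{C^6}$. It follows that $m_2$ is weakly $O(\varepsilon^6)$. Lemma 3 with $J=8$ gives order $3$.

**Order $5/2$ with the Metropolis rule.** We choose $B$ to cancel $m_2$. The leading correction is only Lipschitz, so it has to be smoothed.

Let $K$ be the Fourier multiplier with symbol $\eta(\varepsilon^{1/2}l)$, where $\eta\in C_c^\infty(\mathbb R^d)$ is real, even and equal to $1$ near $0$. It is self-adjoint on $L^2(dq)$, has finite rank and commutes with derivatives. It satisfies
$$\|\nabla^jKg\|_\infty\leq C_j\,\varepsilon^{-j/2}\|g\|_\infty,\qquad\|Kg-g\|_\infty\leq C\varepsilon^{1/2}\,\mathrm{Lip}(g).$$
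If $g$ is uniformly bounded, then $Kg-g$ is weakly $O(\varepsilon^k)$ for every $k$, as is seen by moving $K$ onto the test function.

Set
$$\xi_0=\tfrac16\nabla^3V[p^3],\qquad X=\tfrac14\,\mathbb E\big[|\xi_0|\,G\otimes G\big].$$
The field $X$ is Lipschitz. Given a continuous symmetric matrix field $Y$ with $\|Y\|_\infty\leq A$, take
$$b=0,\qquad B=\varepsilon K(X+\varepsilon Y).$$
For $\varepsilon\leq A^{-2}$ we have $\|B\|_{C^1}\leq C\varepsilon$ and $\|B\|_{C^2}\leq C$, with $C$ independent of $A$. Hence $\xi=\xi_0+O_*(\varepsilon)$, and (7) and (11) give
$$E=\gamma\,\Big(\varepsilon^2\mathring B-\tfrac12\varepsilon^3|\xi_0|+O_*(\varepsilon^4)\Big).\tag{14}$$
In particular,
$$m_2=2\varepsilon^3K(X+\varepsilon Y)-2\varepsilon^3X-2\varepsilon^4\mathcal T(Y),$$
where the field $\mathcal T(Y)$ defined by this equation satisfies $\|\mathcal T(Y)\|_\infty\leq C_0$, with $C_0$ independent of $A$.

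Choose $A=C_0$. For fixed $\varepsilon$, dominated convergence shows that $\mathcal T(Y)$ is a continuous field which depends continuously on the finite-dimensional quantity $KY$. Thus $\mathcal T$ is a continuous compact map of the ball of radius $A$ into itself. Schauder's theorem provides a fixed point $Y=\mathcal T(Y)$, for which
$$m_2=2\varepsilon^3(K-\mathrm{Id})(X+\varepsilon Y).\tag{15}$$
So $m_2$ is weakly $O(\varepsilon^k)$ for every $k$. All other moments are $O(\varepsilon^3)$ by (14). Lemma 3 with $J=7$ gives order $5/2$.

**Order $7/2$ in dimension one.** We now use $b$ to cancel the fourth moment as well. Write $\lambda=V'''/6$ and $\Pi=p^4-6p^2$.

Given $Y$, let $m_\Pi^0$ be the moment obtained with $B$ as above and $b=0$. Since $\mathbb E[\mathring B\,\Pi]=\mathbb E[|G|^3\,\Pi]=0$, equation (14) shows that
$$w=-\frac{m^0_\Pi}{\varepsilon^4\,\mathbb E|G|^3}$$
is bounded independently of $\varepsilon$ and $A$. Keep the same $B$, and replace $b=0$ by
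$$b=\tfrac12\varepsilon g,\qquad g=\tanh(\lambda/\varepsilon)\,Kw .$$
Then $\|b\|_\infty\leq C\varepsilon$ and $\|b\|_{C^1}\leq C$, and $b$ depends continuously on $KY$. So (14) and the fixed point argument remain valid, with a larger $C_0$, and we choose $Y$ such that (15) holds.

It remains to show that $m_\Pi$ is weakly $O(\varepsilon^5)$. The same then holds for $m_4=m_\Pi+6m_2$, and Lemma 3 applies with $J=9$.

We have $\kappa=\gamma e^{U+\min(R,R^*)}$. Introducing $b$ changes the linear coefficient of $\Gamma$, which is $O(\varepsilon)$, by $O(\varepsilon^4)$. The normalization therefore changes by $O(\varepsilon^5)$. Consequently $R$ and $R^*$ change by
$$\tfrac12\varepsilon^4g(q)\,p+O(\varepsilon^5)\qquad\text{and}\qquad-\tfrac12\varepsilon^4g(q+\varepsilon p)\,p+O(\varepsilon^5).$$

Both before and after the change, $R-R^*=\varepsilon^3\lambda p^3+O_*(\varepsilon^4)$. Let $\Omega(p)=C(1+|p|)^Ce^{C\varepsilon p^2}$ with $C$ large. Outside the set $\{|\lambda|\,|p|^3\leq\varepsilon\,\Omega(p)\}$, the minimum is $R^*$ when $\lambda p>0$ and $R$ when $\lambda p<0$, for both schemes.

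On this set, the minimum changes by at most $C(\varepsilon^4|p|+\varepsilon^5)$. Since the zeros of $\lambda$ are simple, its section at fixed $p$ has measure at most $C\varepsilon\,\Omega(p)|p|^{-3}$. Moreover $|p\,\Pi(p)|\leq|p|^3(6+p^2)$. The set therefore contributes $O(\varepsilon^5)$, and for smooth $f$,
$$\int f\,(m_\Pi-m_\Pi^0)\,d\mu=\frac{\varepsilon^4}{2}\iint f\,\Pi\,p\,\Big(g(q)\mathbf 1_{\lambda(q)p<0}-g(q+\varepsilon p)\mathbf 1_{\lambda(q)p>0}\Big)\gamma\,dp\,d\mu+O(\varepsilon^5).$$

The functions $fe^{-V}\mathbf 1_{\pm\lambda>0}$ have bounded variation, and $g$ is bounded. Translating $q$, we may thus replace $g(q+\varepsilon p)$ by $g(q)$ at a cost $O(\varepsilon^5)$. Since $\mathbb E[|G|\,\Pi]=-2\,\mathbb E|G|^3$, the right side becomes
$$\varepsilon^4\,\mathbb E|G|^3\int f\,|\tanh(\lambda/\varepsilon)|\,Kw\,d\mu+O(\varepsilon^5).$$
Simplicity of the zeros also gives $\int(1-|\tanh(\lambda/\varepsilon)|)\,dq=O(\varepsilon)$, and $Kw-w$ is weakly negligible. By the definition of $w$, the last expression equals $-\int f\,m_\Pi^0\,d\mu+O(\varepsilon^5)$. Hence $m_\Pi$ is weakly $O(\varepsilon^5)$. ∎

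### 5.6. Proof of Theorem 4

For the Metropolis and Barker rules,
$$\kappa\geq\gamma\,e^{-C\varepsilon(1+|p|^2)}\geq c\,e^{-|p|^2}.\tag{16}$$
For fixed $\Delta t$, the chain therefore satisfies Doeblin's condition on $\mathcal M$. Its Green–Kubo sums converge and its Poisson equations are solvable.

The mean increment has zero $\mu$-average by reversibility. As in [8], there is thus a function $\widetilde u$, with $\widetilde u-F\cdot q$ bounded and periodic, such that $\widetilde u(Q^n)$ is a martingale. This gives $F^T\mathscr D_{\Delta t}F=2\,\mathcal E(\widetilde u,\widetilde u)$, and $\mathcal E(\widetilde u,v)=0$ for all periodic $v$. We obtain the classical variational formula (compare [6])
$$F^T\mathscr D_{\Delta t}F=2\min_{v\in L^2(\mu)}\mathcal E(u_F+v,u_F+v).$$

Since $u_F(Q_t)$ is a martingale, $\mathcal E^{\rm ex}(u_F,v)=0$ for periodic $v$, and $2\,\mathcal E^{\rm ex}(u_F,u_F)=F^T\mathscr DF$. Therefore
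$$\tfrac12F^T(\mathscr D_{\Delta t}-\mathscr D)F=\mathcal E^{\rm err}(u_F,u_F)-\mathcal N(u_F),\qquad\mathcal N(u)=\sup_v\frac{\mathcal E^{\rm err}(u,v)^2}{\mathcal E(v,v)},\tag{17}$$
where the supremum is over non-constant $v\in L^2(\mu)$.

For the Green–Kubo estimate, by polarization it suffices to take $\varphi=\psi$. Let $v_0=(-\mathcal L)^{-1}\psi$. The spectral theorem and elliptic regularity give, in every $C^k$ norm,
$$v_{\Delta t}:=\Delta t\,(\mathrm{Id}-e^{\Delta t\mathcal L})^{-1}\psi=v_0+\frac{\Delta t}{2}\psi-\frac{\Delta t^2}{12}\mathcal L\psi+O(\Delta t^4).$$
We have
$$\theta\Delta t\sum_{n\geq0}\mathbb E[\psi(q^n)\psi(q^0)]=\sup_v\Big(2\int\psi v\,d\mu-\mathcal E(v,v)\Big),\qquad\int\psi v\,d\mu=\mathcal E^{\rm ex}(v_{\Delta t},v).$$
Expanding the supremum about $v_{\Delta t}$ yields
$$\mathrm{GK}_{\Delta t}(\psi,\psi)-\int\psi\,v_0\,d\mu=-\mathcal E^{\rm err}(v_{\Delta t},v_{\Delta t})+\mathcal N(v_{\Delta t})+O(\Delta t^4).\tag{18}$$
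Here $\int\psi\,v_0\,d\mu$ is the exact Green–Kubo integral.

**Lemma 4.** *Uniformly for $\nabla u$ in bounded subsets of $C^\infty(\mathcal M)$, the bound $E=\gamma\,O_*(\varepsilon^k)$ implies $\mathcal N(u)=O(\Delta t^k)$. For the scheme of Theorem 3(3), $\mathcal N(u)=O(\Delta t^{7/2})$.*

The three schemes in the theorem satisfy $E=\gamma\,O_*(\varepsilon^3)$ and the hypotheses of Lemma 3(2). The direct statement follows from (17), (18) and Lemma 4.

For a general admissible Metropolis scheme, Lemma 4 applies with $k=2$. Lemma 2 gives
$$\mathcal E^{\rm err}(u_F,u_F)=2\varepsilon^2\int B[\nabla u_F,\nabla u_F]\,d\mu+O(\varepsilon^3).$$
Together with (6) and (17), this proves (5).

For the converse, suppose that the Green–Kubo error is $o(\Delta t^{5/2})$ for all $\psi$. We know that $\mathcal E^{\rm err}=O(\Delta t)$ and $\mathcal N=O(\Delta t^2)$ on bounded sets of smooth functions. So (18) gives $\mathcal E^{\rm err}(v_0,v_0)=O(\Delta t^2)$. As $v_0$ ranges over all smooth functions of zero average, polarization shows that the scheme has order $2$.

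By (6), (13) and the assumption on $S_{\Delta t}$, it follows that $B=O(\varepsilon)$. Thus $E=\gamma\,O_*(\varepsilon^3)$ and $\mathcal N=O(\Delta t^3)$. Moreover,
$$\mathcal E^{\rm err}(v_{\Delta t},v_{\Delta t})=\mathcal E^{\rm err}(v_0,v_0)+\Delta t\,\mathcal E^{\rm err}(v_0,\psi)+O(\Delta t^3)=\mathcal E^{\rm err}(v_0,v_0)+O(\Delta t^3).$$
Equation (18) now shows that the scheme exceeds order $5/2$, contrary to Theorem 2. ∎

It remains to prove the lemma used above.

*Proof of Lemma 4.* By the Cauchy–Schwarz inequality,
$$\mathcal N(u)\leq\frac1{\varepsilon^2}\iint(\delta u)^2\,\frac{E^2}{\kappa}\,dp\,d\mu .$$
The first claim follows from (16).

For the second, (14) gives $m_1=O(\varepsilon^4)$, because its leading terms are even in $p$. Equation (15) gives $\|m_2\|_\infty=O(\varepsilon^{7/2})$. Invariance under $\iota$ yields
$$|\mathcal E^{\rm err}(u,v)|=\frac{2}{\varepsilon^2}\left|\int v\,\Big(\int E\,\delta u\,dp\Big)d\mu\right|\leq C\varepsilon^3\|v\|_{L^2}.\tag{19}$$
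Taylor's formula with integral remainder yields
$$|\mathcal E^{\rm err}(u,v)|\leq C\varepsilon^{7/2}\|v'\|_{L^2}+C\varepsilon^4\|v''\|_{L^2}.\tag{20}$$

By (16) and Parseval's identity, $\mathcal E(v,v)\geq c\sum_l\min(l^2,\varepsilon^{-2})\,|\widehat v(l)|^2$. Hence
$$\varepsilon^{-1/2}\|v-Kv\|_{L^2}+\|(Kv)'\|_{L^2}+\varepsilon^{1/2}\|(Kv)''\|_{L^2}\leq C\,\mathcal E(v,v)^{1/2}.$$
Applying (19) to $v-Kv$ and (20) to $Kv$ gives $|\mathcal E^{\rm err}(u,v)|\leq C\varepsilon^{7/2}\,\mathcal E(v,v)^{1/2}$. Therefore $\mathcal N(u)=O(\varepsilon^7)$. ∎

## References

[1] A. A. Barker, Monte Carlo calculations of the radial distribution functions for a proton-electron plasma, *Aust. J. Phys.* 18 (1965).

[2] A. Beskos and G. O. Roberts, Exact simulation of diffusions, *Ann. Appl. Probab.* 15 (2005).

[3] N. Bou-Rabee, A. Donev and E. Vanden-Eijnden, Metropolis integration schemes for self-adjoint diffusions, *Multiscale Model. Simul.* 12 (2014); arXiv:1309.5037.

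[4] J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, *Statist. Probab. Lett.* 4 (1986).

[5] D. Dacunha-Castelle and D. Florens-Zmirou, Estimation of the coefficients of a diffusion from discrete observations, *Stochastics* 19 (1986).

[6] A. De Masi, P. A. Ferrari, S. Goldstein and W. D. Wick, An invariance principle for reversible Markov processes. Applications to random motions in random environments, *J. Stat. Phys.* 55 (1989).

[7] A. Durmus, G. O. Roberts, G. Vilmart and K. C. Zygalakis, Fast Langevin based algorithm for MCMC in high dimensions, *Ann. Appl. Probab.* 27 (2017).

[8] M. Fathi, A.-A. Homman and G. Stoltz, Error analysis of the transport properties of Metropolized schemes, *ESAIM Proc. Surveys* 48 (2015); arXiv:1402.6537.

[9] M. Fathi and G. Stoltz, Improving dynamical properties of metropolized discretizations of overdamped Langevin dynamics, *Numer. Math.* 136 (2017); arXiv:1505.04905.

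[10] D. M. Heyes and A. C. Brańka, Monte Carlo as Brownian dynamics, *Mol. Phys.* 94 (1998).

[11] G. N. Milstein and M. V. Tretyakov, *Stochastic Numerics for Mathematical Physics*, Springer, 2004.

[12] G. O. Roberts and R. L. Tweedie, Exponential convergence of Langevin distributions and their discrete approximations, *Bernoulli* 2 (1996).

[13] P. J. Rossky, J. D. Doll and H. L. Friedman, Brownian dynamics as smart Monte Carlo simulation, *J. Chem. Phys.* 69 (1978).
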